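\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\let\leq\leqslant
\let\geq\geqslant
\let\eps\varepsilon
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk_+}

\title{Smaller tight formulations for bounded length cyclic sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bounded up/down times; Periodic schedules; Extension complexity; Convex hulls}
\subjclass[2020]{90C11, 90C27, 90C35, 90C57}

\begin{document}

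\begin{abstract}
We consider the convex hull of the cyclic binary strings of length $n$ whose runs of ones and zeros obey position-dependent lower and upper bounds. For this polytope, which models periodic on/off schedules, Kalinowski, Lid\'en and Waterer gave extended formulations of size $O(n^3)$ for arbitrary bounds and $O(n^2)$ for weakly monotone bounds. We reduce these sizes to $O(n^2)$ and $n^{4/3}(\log n)^{O(1)}$, respectively, and we prove that for arbitrary bounds the exponent $2$ is best possible. For weakly monotone bounds we also describe the convex hull in the original variables and show that two known linear relaxations coincide. This solves two of their three open problems.
\end{abstract}

\maketitle

\section{Introduction}

A machine that has been switched on or off must often keep its new state for some minimum time, and may keep it only for some maximum time. On a linear time horizon the resulting polyhedra are well understood. Lee, Leung and Margot~\cite{LLM} studied lower bounds, Pochet and Wolsey~\cite{PW} treated constant lower and upper bounds, and Queyranne and Wolsey~\cite{QW} let the bounds depend on time. Under a weak monotonicity assumption, the last of these papers describes the convex hull for $n$ periods by $O(n)$ inequalities in the state and start-up variables.

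Kalinowski, Lid\'en and Waterer~\cite{KLW} introduced the cyclic version of the problem. They showed that the natural analogues of the non-cyclic formulations, a flow polytope $Q$ and a polytope $P$ in the original variables, are not integral. By branching on the last switch of the horizon they obtained two tight extended formulations. The first works for arbitrary bounds and has size $O(n^3)$. The second requires weak monotonicity and has size $O(n^2)$. We are not aware of later improvements of these worst-case sizes. The closest related work concerns matrices with circular ones, where fixing the sum of the variables restores integrality. This idea goes back to Bartholdi, Orlin and Ratliff~\cite{BOR}. It was developed by Gijswijt~\cite{Gij}, and it led to complete linear descriptions of packing polytopes by Eisenbrand, Oriolo, Stauffer and Ventura~\cite{EOSV} and of covering polyhedra by Bianchi, Nasini, Tolomei and Torres~\cite{BNTT}. In our setting it amounts to branching on the number of start-ups, which again gives quadratic size.

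We improve both bounds of~\cite{KLW}. After fixing notation in Section~\ref{sec:problem}, we construct in Section~\ref{sec:flow} an explicit network formulation of size $O(n^2)$ for arbitrary bounds (Proposition~\ref{prop:network}). We also exhibit bounds for which every extended formulation has size at least $n^{2-o(1)}$ (Proposition~\ref{prop:lower}). Section~\ref{sec:yz} deals with weakly monotone bounds. We prove that $Q$ projects onto $P$, and we adapt the method of~\cite{BNTT,EOSV} to determine the integer hull of $P$. These results answer Problems~3 and~2 of~\cite{KLW}. We then factorize the slack matrix of this description and obtain an extended formulation of size $n^{4/3}(\log n)^{O(1)}$ (Proposition~\ref{prop:main}). The last result is an existence statement, and we do not know whether its exponent is optimal. Section~\ref{sec:open} lists the questions that remain.

\section{Problem description}\label{sec:problem}

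The intervals $[a,b]$ and $[a,b)=[a,b-1]$ are sets of integers, while $(a,b]$ is a real interval. A \emph{dyadic interval of level $\ell$} has the form $[j2^\ell,(j+1)2^\ell)$ with $j\in\ints$. We write $\one[\cdot]$ for the indicator of a statement, and $\tO(\cdot)$ hides a factor $(\log n)^{O(1)}$. All implied constants are absolute.

Let $n\geq2$, and let $\alpha,\beta,\gamma,\delta$ be $n$-periodic integer sequences with $1\leq\alpha_t\leq\beta_t<n$ and $1\leq\gamma_t\leq\delta_t<n$. The \emph{window} of $(0,t)$ is $[t+\alpha_t,t+\beta_t]$, and the window of $(1,t)$ is $[t+\gamma_t,t+\delta_t]$. A \emph{schedule} is a sequence of \emph{switches} $(\tau_j)_{j\in\ints}$ such that $\tau_{j+1}$ lies in the window of $(j\bmod2,\tau_j)$, and $\tau_{j+2K}=\tau_j+n$ for some $K\geq1$ and all $j$. Switches with even index are start-ups, and those with odd index are shut-downs. \emph{Run $j$} is the interval $[\tau_j,\tau_{j+1})$. The state and start-up variables are
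\[
y_t=\one[t\text{ lies in a run with even index}],\qquad z_t=\one[t\text{ is a start-up}].
\]
They are $n$-periodic, and $K=z_0+\dots+z_{n-1}$. The vectors $(y,z)\in\{0,1\}^{2n}$ that arise in this way form the set $Z=Z(n,\alpha,\beta,\gamma,\delta)$ of~\cite{KLW}, and we put $P_I=\conv(Z)$.

An \emph{extended formulation} of a polytope represents it as a linear image of a polyhedron. Its \emph{size} is the number of inequalities describing that polyhedron, and $\xc$ denotes the smallest possible size. The \emph{nonnegative rank} $\rk(M)$ of a matrix $M$ is the least number of nonnegative rank-one matrices with sum $M$. It is subadditive, and it is submultiplicative under entrywise products. We use the theorem of Yannakakis~\cite{Yan} in the following form. Let $V$ be a finite set, and let $M$ be the matrix of slacks of the points of $V$ (columns) in some valid inequalities (rows). Then $\rk(M)\leq\xc(\conv V)+1$. If the inequalities describe $\conv V$, then $\xc(\conv V)\leq\rk(M)$.

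\section{An extended network formulation with optimal exponent}\label{sec:flow}

In this section the bounds are arbitrary. We route flow into the windows through dyadic intervals, as in a segment tree, and branch on the largest interval that a schedule uses.

A \emph{block} is a dyadic interval contained in $[0,n)$, or a translate of such an interval by a multiple of $n$. Every window is partitioned by the maximal blocks it contains. Since a window has fewer than $n$ elements, at most four of these blocks have the same level. The infinite acyclic network $\mathcal N_\ell$ has a node $(i,I)$ for each $i\in\{0,1\}$ and each block $I$ of level at most $\ell$, and the following arcs:
\begin{itemize}
\item an arc from $(i,I)$ to $(i,I')$ whenever $I'$ is one of the two halves of $I$,
\item a \emph{jump arc} from $(i,\{t\})$ to $(1-i,I)$ whenever $I$ is a maximal block in the window of $(i,t)$ and has level at most $\ell$.
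\end{itemize}
For each $\ell$, each $i\in\{0,1\}$ and each block $I\subseteq[0,n)$ of level $\ell$, take a separate copy of the part of $\mathcal N_\ell$ induced by the blocks in $[0,2n)$. Join a common source to the node $(i,I)$ of this copy, and join its node $(i,I+n)$ to a common sink. Call the resulting network $\mathcal N$.

\begin{proposition}\label{prop:network}
The network $\mathcal N$ has $O(n^2)$ nodes and arcs, and $P_I$ is a linear image of its polytope of unit source--sink flows. In particular, $\xc(P_I)=O(n^2)$.
\end{proposition}
\begin{proof}
There are at most $2n/2^\ell$ copies for level $\ell$, each with $O((\ell+1)n)$ nodes and arcs. The size bound follows because $\sum_\ell(\ell+1)2^{-\ell}$ converges.

Consider a source--sink path through the copy for $(i,I)$. It has an even number of jump arcs, with tails at times $t_0<\dots<t_{2K-1}$, and $t_0\in I$. Each $t_{j+1}$ lies in the window of the previous tail. The window of the last tail contains $I+n$, hence $t_0+n$. So the periodic extension of the $t_j$ is a schedule. Conversely, a schedule determines a periodic infinite path in $\bigcup_\ell\mathcal N_\ell$. Choose a node $(i,I)$ of maximum level on this path, with $I\subseteq[0,n)$. The part from $(i,I)$ to $(i,I+n)$ lies in the copy for $(i,I)$, so every schedule is obtained.

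For a path through the copy for $(i,I)$, the variable $z_t$ counts the jump arcs with a tail $(0,\{u\})$ such that $u\equiv t\pmod n$. The number of integers congruent to $t$ in $[u,v)$ is $\lceil(v-t)/n\rceil-\lceil(u-t)/n\rceil$, and therefore
\[
y_t=i+\sum(2i'-1)\left\lceil (u-t)/n\right\rceil,
\]
where the sum is over the tails $(i',\{u\})$ of the jump arcs of the path. Charging the term $i$ to the first arc, we see that $(y,z)$ is a linear function of the incidence vector of the path. As $\mathcal N$ is acyclic, these incidence vectors are the vertices of the flow polytope.
\end{proof}

For the lower bound we use a part of the unique disjointness matrix, whose role in polyhedral lower bounds is due to Fiorini et al.~\cite{FMPTW}. We identify a word $S=(S_0,\dots,S_{k-1})\in[1,q]^k$ with the subset $\{(i,S_i):i\in[0,k)\}$ of $\Omega=[0,k)\times[1,q]$. Bounds of a similar kind for such matrices appear in~\cite{LRS}. We give a direct proof by a sunflower argument in the style of Razborov~\cite{Raz}.

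\begin{lemma}\label{lem:disj}
Let $k,q\geq2$. The matrix with entries $(|X\cap S|-1)^2$, for $X\subseteq\Omega$ and $S\in[1,q]^k$, has nonnegative rank at least $(q/(Ck^3\log q))^k$, where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $R\leq q^k$ be the nonnegative rank. The supports $\mathcal X_j\times\mathcal S_j$ of the $R$ rank-one terms cover all disjoint pairs $(X,S)$, and they contain no pair with $|X\cap S|=1$. Let $X$ contain each element of $\Omega$ independently with probability $1/k$. Since $\Pr[X\cap S=\emptyset]\geq1/4$, every word $S$ can be assigned to an index $j$ with $S\in\mathcal S_j$ and
\[
\Pr[X\in\mathcal X_j\text{ and }X\cap S=\emptyset]\geq 1/(4R).
\]
Suppose that $p\geq2$ words $S^1,\dots,S^p$ assigned to $j$ form a sunflower, that is, all their pairwise intersections equal the same set $Y$. If $X\in\mathcal X_j$ misses $S^1$, then it misses $Y$, and so it meets none of the disjoint nonempty sets $S^i\setminus Y$ in exactly one element. The events $|X\cap(S^i\setminus Y)|=1$ are independent, and each has probability at least $k^{-1}(1-1/k)^{k-1}\geq1/(ek)$. Hence $1/(4R)\leq\exp(-p/(ek))$, which gives $p\leq ek\ln(4q^k)$.

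By the theorem of Erd\H os and Rado~\cite{ER}, every family of more than $k!(p-1)^k$ sets of size $k$ contains a sunflower with $p$ members. So at most $k!(ek\ln(4q^k))^k\leq(Ck^3\log q)^k$ words are assigned to each index, and the claim follows.
\end{proof}

The next proof encodes words as cycles by means of overlapping subwords. This device comes from the reduction of cliques to cycles by Lincoln, Vassilevska Williams and Williams~\cite{LVW}.

\begin{proposition}\label{prop:lower}
For every sufficiently large $n$ there are bounds $\alpha,\beta,\gamma,\delta$ such that
\[
\xc(P_I)\geq n^2\,2^{-O(\sqrt{\log n\log\log n})}.
\]
\end{proposition}
\begin{proof}
Let $h=\lfloor\sqrt{\log n/\log\log n}\rfloor$, $k=2h+1$ and $q=\lfloor(n/2k)^{1/(h+1)}\rfloor$. Choose disjoint intervals $I_0,J_0,\dots,I_{k-1},J_{k-1}$ in $[0,n)$, in this order, with $|I_i|=q^h$ and $|J_i|=q^{h+1}$. Label the periods of each $I_i$ by $[1,q]^h$ and those of each $J_i$ by $[1,q]^{h+1}$, in lexicographic order, and put $I_k=I_0+n$. For $t\in I_i$, let the window of $(0,t)$ consist of the $q$ consecutive periods of $J_i$ whose labels begin with the label of $t$. For $t\in J_i$, let the window of $(1,t)$ be the single period of $I_{i+1}$ labelled by the last $h$ letters of the label of $t$. Set all remaining bounds to $1$.

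Consider the face of $P_I$ on which $z_t=0$ for all $t\in[0,n)$ outside the intervals $I_i$. Its vertices correspond to the words $S\in[1,q]^k$: the schedule of $S$ has one shut-down in each $J_i$, at the period labelled $(S_i,\dots,S_{i+h})$, with indices modulo $k$. As $k=2h+1$, any two positions of $S$ occur together in one of these subwords. Thus every function of two letters of $S$ is a linear function of the shut-down indicators $z_t-y_t+y_{t-1}$. For fixed $X\subseteq\Omega$, the expression $(|X\cap S|-1)^2$ is a sum of such functions, so it is the slack of a valid inequality for the face. Passing to a face does not increase $\xc$, and Lemma~\ref{lem:disj} yields
\[
\xc(P_I)+1\geq\frac{q^k}{(Ck^3\log q)^k}\geq\frac{(n/2k)^{2-1/(h+1)}}{(2Ck^3\log q)^k}=n^2\,2^{-O(h^{-1}\log n+h\log\log n)}.\qedhere
\]
\end{proof}

\section{Tight formulations for weakly monotone bounds}\label{sec:yz}

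From now on the bounds are \emph{weakly monotone}, as in~\cite{QW} and~\cite[Section~4]{KLW}: the map $t\mapsto t+\eps_t$ is nondecreasing for each $\eps\in\{\alpha,\beta,\gamma,\delta\}$. We put $p(\eps,t)=\max\{u:u+\eps_u\leq t\}$. Then $t-n<p(\eps,t)<t$, and $u\leq p(\eps,t)$ if and only if $u+\eps_u\leq t$.

\subsection{The linear relaxations}

Extend $(y,z)\in\reals^{2n}$ periodically and put $K=z_0+\dots+z_{n-1}$. Define cumulative start-ups $U_t$, up to an additive constant, by $U_t-U_{t-1}=z_t$, and cumulative shut-downs by $D_t=U_t-y_t$. Then $U_{t+n}=U_t+K$ and $D_{t+n}=D_t+K$. The following \emph{slacks} are affine functions of $(y,z)$ and are $n$-periodic in $t$:
\begin{equation}\label{eq:slacks}
\begin{aligned}
s^1_t&=U_t-U_{t-1},&\quad s^2_t&=U_{p(\alpha,t)}-D_t,&\quad s^3_t&=D_t-U_{p(\beta,t)},\\
s^4_t&=D_t-D_{t-1},& s^5_t&=1+D_{p(\gamma,t)}-U_t,& s^6_t&=-1+U_t-D_{p(\delta,t)}.
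\end{aligned}
\end{equation}
The polytope $P$ of~\cite[Section~4.1]{KLW} is the set on which all slacks are nonnegative. Its variable bounds are implied, because $0\leq z_t\leq U_t-U_{p(\alpha,t)}\leq y_t\leq U_t-D_{p(\gamma,t)}\leq1$.

To define $Q$, take the digraph on $\{0,1\}\times\ints/n\ints$ with an arc from $(i,t)$ to $(1-i,l)$ for every $l$ in the window of $(i,t)$. This arc \emph{covers} the periods of $[t,l)$ modulo $n$. It is an on-arc if $i=0$ and an off-arc if $i=1$. The polytope $Q$ of~\cite[Section~3]{KLW} consists of the triples $(x,y,z)$ in which $x$ is a nonnegative circulation with total flow $1$ on the arcs covering period $0$, $z_t$ is the flow through $(0,t)$, and $y_t$ is the flow on the on-arcs covering $t$.

For a schedule the slacks have a simple description. We associate with run $j$ three possibly empty intervals, called its \emph{spans}. For even $j$ these are
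\begin{equation}\label{eq:spans}
[\tau_j,\tau_j+1),\qquad[\tau_j+\alpha_{\tau_j},\tau_{j+1}),\qquad[\tau_{j+1},\tau_j+\beta_{\tau_j}),
\end{equation}
and they have \emph{types} $1,2,3$. For odd $j$ we replace $\alpha,\beta$ by $\gamma,\delta$, and the types are $4,5,6$. Since $U_{p(\eps,t)}$ and $D_{p(\eps,t)}$ count the start-ups and shut-downs $\tau$ with $\tau+\eps_\tau\leq t$,
\begin{equation}\label{eq:count}
s^g_t\text{ is the number of spans of type $g$ that contain $t$.}
\end{equation}
In particular, $P_I\subseteq P$.

\begin{proposition}\label{prop:slices}
Every point of $P$ with $K\in\ints$ lies in $P_I$. Moreover, $\proj_{y,z}(Q)=P$.
\end{proposition}
\begin{proof}
Let $(y,z)\in P$. The sequences $U$ and $D$ are nondecreasing. If $K=0$ they are constant and $s^3_t+s^6_t=-1$, so we have $K>0$. For $\xi\in\reals$ put
\[
a(\xi)=\min\{t:U_t\geq\xi\},\qquad b(\xi)=\min\{t:D_t\geq\xi\}.
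\]
Both functions increase by $n$ when $\xi$ increases by $K$. Write $a=a(\xi)$, $b=b(\xi)$ and $a'=a(\xi+1)$. The inequalities of types $2,3,5,6$ give
\begin{align*}
U_{p(\alpha,b)}&\geq D_b\geq\xi,& D_{a+\beta_a}&\geq U_a\geq\xi,\\
D_{p(\gamma,a')}&\geq U_{a'}-1\geq\xi,& U_{b+\delta_b}&\geq D_b+1\geq\xi+1.
\end{align*}
Hence $b$ lies in the window of $(0,a)$, and $a'$ lies in the window of $(1,b)$. Furthermore, the sets of all $\xi$ with $a=t$, with $a\leq t<b$, and with $b\leq t<a'$ are
\begin{equation}\label{eq:measures}
(U_{t-1},U_t],\qquad(D_t,U_t],\qquad(U_t-1,D_t],
\end{equation}
and their lengths are $z_t$, $y_t$ and $1-y_t$.

If $K\in\ints$, then $\tau_{2j}=a(\xi+j)$ and $\tau_{2j+1}=b(\xi+j)$ define a schedule. By~\eqref{eq:measures}, the average of these schedules over $\xi\in(0,1]$ is $(y,z)$. This proves the first claim.

For arbitrary $K$, let $x$ be the integral over $\xi\in(0,K]$ of the incidence vector of the two arcs $(0,a)\to(1,b)\to(0,a')$, taken modulo $n$. By periodicity, $a$ and $a'$ have the same distribution modulo $n$, so $x$ is a circulation. By~\eqref{eq:measures}, $(x,y,z)\in Q$.

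Conversely, let $(x,y,z)\in Q$. Flow conservation shows that the arcs covering any period $t$ carry flow $1$, so the off-arcs covering $t$ carry $1-y_t$. The flows through $(0,t)$ and $(1,t)$ are $z_t=s^1_t$ and $z_t-y_t+y_{t-1}=s^4_t$, so these slacks are nonnegative. All arcs leaving $(0,u)$ with $p(\alpha,t)<u\leq t$ cover $t$, and every on-arc covering $t$ leaves some $(0,u)$ with $p(\beta,t)<u\leq t$. Thus $U_t-U_{p(\alpha,t)}\leq y_t\leq U_t-U_{p(\beta,t)}$, that is, $s^2_t,s^3_t\geq0$. The same argument for off-arcs gives $D_t-D_{p(\gamma,t)}\leq1-y_t\leq D_t-D_{p(\delta,t)}$, that is, $s^5_t,s^6_t\geq0$.
\end{proof}

\subsection{Valid inequalities}

Each slack in~\eqref{eq:slacks} has the form $s_e=b_e+X_u-X_v$, where $b_e\in\{0,\pm1\}$ and $X_u,X_v$ are among the variables $U_t,D_t$. We regard it as an arc $e=(u,v)$ of an infinite digraph $\widetilde H$ with two nodes at each time $t\in\ints$. Reducing times modulo $n$ gives a digraph $H$ with $2n$ nodes and $6n$ arcs.

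A \emph{circuit} is a simple cycle of the undirected multigraph underlying $H$, together with a direction of traversal. We put $\chi_e=1$ on its forward arcs, $\chi_e=-1$ on its backward arcs, and $\chi_e=0$ elsewhere. One traversal lifts to a path in $\widetilde H$ along which time increases by $wn$, and the integer $w$ is the \emph{winding number}. Let $b=\sum_e\chi_eb_e$, and let $F$ and $B$ be the sums of the slacks of the forward and of the backward arcs. Then $|b|\leq2n$, and telescoping gives
\begin{equation}\label{eq:FB}
F-B=b-wK.
\end{equation}
We call the circuit \emph{fractional} if $b=kw+r$ for integers $k\geq0$ and $0<r<w$. Its \emph{circuit inequality} is
\begin{equation}\label{eq:circuit}
F+r(K-k-1)\geq0.
\end{equation}
The next proof follows the argument for circular ones matrices in~\cite{BNTT,EOSV}.

\begin{proposition}\label{prop:hull}
The polytope $P_I$ consists of the points of $P$ that satisfy~\eqref{eq:circuit} for all fractional circuits.
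\end{proposition}
\begin{proof}
By~\eqref{eq:FB}, the left-hand side of~\eqref{eq:circuit} equals $B+(w-r)(k-K)$. The original expression is nonnegative on $P$ if $K\geq k+1$, and the new one is nonnegative if $K\leq k$. So~\eqref{eq:circuit} is valid for $P_I$.

Now let a point of $P$, with cumulative variables $X=(U,D)$, satisfy all circuit inequalities. By Proposition~\ref{prop:slices} we may assume that $K=k+f$ with an integer $k\geq0$ and $0<f<1$. We look for a function $Y$ on the nodes of $\widetilde H$ that increases by $f(k+1)$ under a time shift by $n$ and satisfies
\begin{equation}\label{eq:split}
0\leq fb_e+Y_u-Y_v\leq s_e\qquad\text{for all arcs }e=(u,v).
\end{equation}
Given such a $Y$, the functions $Y/f$ and $(X-Y)/(1-f)$ have nonnegative slacks. They define points of $P$ with $k+1$ and $k$ start-ups, and our point is a convex combination of these two. It then lies in $P_I$ by Proposition~\ref{prop:slices}.

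After subtracting $f(k+1)t/n$ from the values of $Y$ at time $t$, \eqref{eq:split} becomes a system of difference constraints on $H$. It is feasible if it has no negative cycle. Since $s_e\geq0$, this means that $fb+B-wf(k+1)\geq0$ for every circuit. With $r=b-kw$, and using~\eqref{eq:FB}, this quantity equals
\[
B-f(w-r)=F-r(1-f).
\]
It is clearly nonnegative if $r\geq w$ or $r\leq0$. Otherwise the circuit is fractional, and the quantity is the left-hand side of~\eqref{eq:circuit}.
\end{proof}

It was asked in~\cite{KLW} whether the integer hulls of $P$ and $Q$ have polynomially many facets. Jeroslow's parity argument~\cite{Jer} shows that they need not.

\begin{example}
Let $(\alpha_t,\beta_t,\gamma_t,\delta_t)=(1,1,1,2)$ for all $t$. Then $y=z$, and consecutive start-ups have distance $2$ or $3$. So $P_I$ is the independent dominating set polytope of a cycle, which was described by Mahjoub and Mailfert~\cite{MM}. The off-arcs leaving $(1,t+1)$ carry the flows $1-z_{t+1}-z_{t+2}$ and $z_t+z_{t+1}+z_{t+2}-1$, so the integer hull of $Q$ is affinely isomorphic to $P_I$.

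Let $m=\lfloor n/3\rfloor$. For $T\subseteq\{0,3,\dots,3m-3\}$, let $z^T$ be $0$ on $T$ and $1/2$ elsewhere. For every $t\notin T$ one of the two flows above vanishes at $z^T$. This forces each schedule in a convex representation of $z^T$ to start up in every second period outside $T$. Consequently $(z^T,z^T)\in P_I$ if and only if $n-|T|$ is even. If $T\neq T'$ both have the wrong parity and $t\in T\triangle T'$, then $z^T+z^{T'}=z^{T\triangle\{t\}}+z^{T'\triangle\{t\}}$, so no valid inequality cuts off both points. The affine hull can be described by $4n$ inequalities, and hence both integer hulls have at least $2^{m-1}-4n$ facets.
\end{example}

\subsection{An extended formulation}

Let $M$ be the slack matrix of the circuit inequalities. Its rows are the fractional circuits and its columns are the elements of $Z$. We first normalize the rows. If $r\leq w/2$, put $\sigma=1$. Otherwise put $\sigma=-1$, reverse the circuit (which exchanges $F$ and $B$), and replace $r$ by $w-r$ and $k$ by $k+1$. In both cases the winding number is $\sigma w$, and with $d=\sigma(K-k)$ we have
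\begin{equation}\label{eq:normal}
M=F+r(d-1),\qquad F-B=r-wd,\qquad1\leq r\leq w/2,\qquad0\leq k\leq2n/w+1.
\end{equation}
Here and below, an expression that depends on a row and a column also denotes the corresponding matrix. We shall repeatedly use the following observation.
\begin{itemize}
\item[($*$)] Suppose that each column selects a list of \emph{labels} from a fixed set of size $R$, with repetitions allowed. If every entry of a matrix is a sum, over the labels of its column, of nonnegative numbers that depend only on the row and the label, then the matrix has nonnegative rank at most $R$.
\end{itemize}
A nonnegative matrix that depends on the column only through $K$, or on the row only through $k$, has nonnegative rank $O(n)$. The same bound holds for $F$ and $B$.

If we know whether $d\leq0$, then the validity proof in Proposition~\ref{prop:hull} gives a factorization of linear size. An exact comparison of $K$ and $k$, however, costs a factor of order $n$. Our first step uses a randomized comparison to show that an additive error proportional to $r|d|$ is harmless. The use of randomized protocols for building extended formulations is due to Faenza et al.~\cite{FFGT}.

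We need two facts about protocols for two players with private coins. First, equality and order of two $L$-bit integers can be decided with error probability $\eps$ by exchanging $O(\log(L/\eps))$ bits, and the equality test never errs on equal inputs. For equality see~\cite{KN}. For order, combine Nisan's public coin protocol~\cite{Nis} (see also~\cite[Lemma~4]{Apo}) with Newman's theorem~\cite{New}. Second, in a protocol with $c$ bits the probability of each transcript is a rank-one function of the inputs. So the probability of each output has nonnegative rank at most $2^c$~\cite[proof of Theorem~2]{FFGT}.

\begin{lemma}\label{lem:absorb}
Let $3\leq\lambda=\tO(1)$. On every set of rows, $\rk(M)=\tO\bigl(n+\rk(M+\lambda r|d|)\bigr)$.
\end{lemma}
\begin{proof}
Put $\theta=\min\{1,3r/w\}$ and consider the nonnegative matrices
\[
M_0=M+\lambda r|d|,\qquad M_+=F,\qquad M_-=\theta B+(1-\theta)F.
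\]
The last two have nonnegative rank at most $6n$. By~\eqref{eq:normal}, the differences $e_o=M-M_o$ are
\[
e_0=-\lambda r|d|,\qquad e_+=r(d-1),\qquad
e_-=\begin{cases}-(w-r)d&\text{if }2r\leq w\leq3r,\\-2rd-(1-\theta)r&\text{if }w>3r.\end{cases}
\]
For $d\neq0$ all three are at least $-\lambda r|d|$. Moreover, $e_+\geq r|d|/2$ for $d\geq2$, and $e_-\geq r|d|$ for $d\leq-1$.

Let one player know $(k,\sigma)$ and the other $K$. They first determine $\sigma$ and the parity of $d$. If $d$ is even, they test whether $d=0$ and output $0$ if the test accepts. If $d$ is odd, they test whether $d=1$ and output $+$ if the test accepts. If the test rejects, they compare $K$ with $k$ and output the resulting sign of $d$. The output is always $0$ for $d=0$ and always $+$ for $d=1$. With $O(\log\log n)$ bits, it is the sign of $d$ with probability at least $1-1/(3\lambda)$ in all other cases. The output probabilities $\pi_0,\pi_+,\pi_-$ have nonnegative rank $\tO(1)$, and
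\[
M=\sum_o\pi_oM_o+\sum_o\pi_oe_o.
\]
The first sum satisfies the claimed bound. The second depends on the column only through $K$. It vanishes for $d\in\{0,1\}$, and otherwise it is at least $r|d|\left(\frac89\cdot\frac12-\frac13\right)\geq0$. So its nonnegative rank is $O(n)$.
\end{proof}

We factorize $M+\lambda r|d|$ in two ways, one for small $w$ and one for small $k$. Both use a standard random construction of concentrators, which goes back to Pinsker~\cite{Pin}.

\begin{lemma}\label{lem:lists}
For every finite set $\Omega$ with $|\Omega|\geq2$ and every integer $W\geq1$, there are lists $\Lambda(a)\subseteq[1,2W]$, $a\in\Omega$, of size $O(\log|\Omega|)$ such that any $W$ or fewer elements can be given distinct colours from their lists.
\end{lemma}
\begin{proof}
Form each list from $L$ independent uniform samples. By Hall's theorem it suffices that, for $1\leq j\leq W$, no $j$ lists lie in a common set of size $j$. This fails with probability at most
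\[
\sum_{j=1}^W|\Omega|^j(2eW/j)^j(j/2W)^{jL}\leq\sum_{j=1}^W\bigl(e|\Omega|2^{1-L}\bigr)^j,
\]
which is less than $1$ for some $L=O(\log|\Omega|)$.
\end{proof}

\begin{lemma}\label{lem:smallw}
Let $W\geq1$ be an integer. For some $\lambda=O(\log^2n)$, we have $\rk(M+\lambda r|d|)=O(nW)$ on the rows with $w\leq W$.
\end{lemma}
\begin{proof}
We cut the circuit into $w$ strands, and choose between forward and backward slacks separately on each strand.

\emph{Subdividing the arcs.} For a schedule, let $u\in[-n+1,-1]$ be its last switch before time $0$. Put $\zeta=-u$ if this is a start-up, and $\zeta=n-u$ otherwise. Consider an arc $e$ of $\widetilde H$ whose earlier end has time $p<0$ and whose later end has time $t\geq0$. Subdivide it by a new node at time $-1/2$ with the value
\[
V_e=\begin{cases}\max\{U_p,D_{-1}\}&\text{if the earlier end is }U_p,\\ \max\{D_p,U_{-1}-1\}&\text{if the earlier end is }D_p.\end{cases}
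\]
The earlier half of the arc gets the constant $0$, and the later half gets $b_e$. Their slacks add up to $s_e$, and both are nonnegative. Indeed, for types $1,2,4,5$ the value $V_e$ equals that of the earlier end. For type $3$ we have $U_p\leq V_e\leq D_t$, and for type $6$ we have $D_p\leq V_e\leq U_t-1$. Put $\xi_e=-p$ if the earlier end is $U_p$, and $\xi_e=n-p$ otherwise. Checking the cases $y_{-1}=0$ and $y_{-1}=1$ gives
\begin{equation}\label{eq:V}
V_e=U_{-1}-1+\one[\zeta\geq\xi_e]=U_{-1}+\left\lfloor\frac{\zeta-\xi_e}{2n}\right\rfloor.
\end{equation}
Repeat the subdivision periodically, adding $K$ to the values for each time shift by $n$. Then $H$ has at most $12n$ arcs, and $F$ and $B$ are unchanged.

\emph{Strands.} Lift the circuit to a path from a new node $v_0$ at time $-1/2$ to its translate $v_w$ at time $-1/2+\sigma wn$. For $0<i<w$, let $v_i$ be the first node of the path at time $-1/2+\sigma in$. \emph{Strand $i$} is the part from $v_{i-1}$ to $v_i$. Define $F_i,B_i,b_i$ for it in the same way as $F,B,b$. Let $\xi_i$ be the number $\xi_e$ that belongs to the translate of $v_i$ at time $-1/2$, and put $\eta_i=\xi_i+2n\sum_{j=1}^i(b_j-\sigma k)$. These integers depend only on the row. Telescoping along the strand and using~\eqref{eq:V}, we get
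\[
F_i-B_i=N_i-d,\qquad\text{where}\quad N_i=\left\lfloor\frac{\zeta-\eta_{i-1}}{2n}\right\rfloor-\left\lfloor\frac{\zeta-\eta_i}{2n}\right\rfloor.
\]
If $\eta_{i-1}\leq\eta_i$, then $N_i$ is the number of integers in $[\eta_{i-1},\eta_i)$ that are congruent to $\zeta$ modulo $2n$. By~\eqref{eq:normal} we have $\sum_iN_i=r$, and since $\xi_w=\xi_0$ this means $\eta_w=\eta_0+2nr$. So the row can choose possibly empty intervals $J_i\subseteq[\eta_{i-1},\eta_i)$ that partition $[\eta_0,\eta_0+2nr)$. Together they contain exactly $r$ members of each residue class modulo $2n$.

\emph{Colours.} For $0\leq\ell\leq\lceil\log_22n\rceil$ and $0\leq j2^\ell<2n$, let $R_{\ell,j}$ be the set of residues of $[j2^\ell,(j+2)2^\ell)$ modulo $2n$. There are $O(n)$ such sets, and every residue lies in $O(\log n)$ of them. Fix lists for these sets by Lemma~\ref{lem:lists}. For $c\in[1,2W]$, let $S_c$ be the union of the sets whose list contains $c$. Then the number $\mu(\zeta)$ of colours $c$ with $\zeta\in S_c$ is bounded by some $\mu=O(\log^2n)$.

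A nonempty $J_i$ with $a$ distinct residues can be assigned to a set $R_{\ell,j}$ that contains these residues and has at most $4a$ elements. Each residue occurs in at most $r$ of the $J_i$, so each set receives at most $4r$ intervals. At most $w\leq W$ sets are used, and we give them distinct colours from their lists. In this way the row gives each strand with $J_i\neq\emptyset$ a colour $c(i)$ such that $S_{c(i)}$ contains the residues of $J_i$. The number $n_c$ of strands of colour $c$ is at most $4r$.

\emph{The factorization.} Put $\theta_i=\one[\zeta\in S_{c(i)}]$ if $J_i\neq\emptyset$, and $\theta_i=0$ otherwise. For $\lambda=4\mu+1$ we have the identity
\begin{multline*}
M+\lambda r|d|=\sum_i\bigl(\theta_iB_i+(1-\theta_i)F_i\bigr)+\Bigl(\sum_i\theta_iN_i-r\Bigr)\\
+r(|d|+d)+\sum_{c=1}^{2W}\one[\zeta\in S_c]\,(4r|d|-n_cd)+4r|d|\,(\mu-\mu(\zeta)).
\end{multline*}
The first term is a combination of the $O(nW)$ column functions $s_e$, $s_e\one[\zeta\in S_c]$ and $s_e\one[\zeta\notin S_c]$, with nonnegative coefficients that depend on the row. The second term is nonnegative, because $\theta_iN_i$ is at least the number of elements of $J_i$ congruent to $\zeta$. It depends on the column only through $\zeta$, so its nonnegative rank is at most $2n$. Each of the $2W+2$ terms in the second line is a nonnegative function of the column times a nonnegative function of the row and $K$, and so has nonnegative rank $O(n)$.
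\end{proof}

\begin{lemma}\label{lem:smallk}
Let $\rho=2^m$ with $2\leq\rho\leq n$. For some $\lambda=O(\log^2n)$, we have $\rk(M+\lambda r|d|)=\tO(n\rho)$ on the rows with $k<\rho^2$.
\end{lemma}
\begin{proof}
On the columns with $K\geq\rho^2$ we have $d\neq0$. For $\lambda\geq2$ the matrix there is the sum of $F$ and a nonnegative function of the row and $K$, so we may assume $K<\rho^2$. Put $E=\one[d=0]$. By~\eqref{eq:normal},
\[
F-rE=EB+(1-E)F.
\]
We shall cut the spans into dyadic pieces, and replace $E$ on each piece by a hashed equality test that is cheaper on shorter pieces. Flow conservation will show that the total error is small.

Number the switches so that $\tau_0\in[0,n)$, and consider the runs $j\in[0,2K)$. The endpoints of their spans lie in $[0,3n)$. Of the six endpoints in~\eqref{eq:spans}, the two written as $\tau_{j+1}$ are \emph{attached} to switch $j+1$, and the other four to switch $j$. These indices are read modulo $2K$. So six endpoints are attached to each switch, and for switch $0$ two of them are at $\tau_0+n$.

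\emph{Rounding.} For a span $[u_0,v_0)$ define $[u_\ell,v_\ell)$ for $\ell\leq m$ as follows. If $u_\ell<v_\ell$, round $u_\ell$ up and $v_\ell$ down to multiples of $2^{\ell+1}$. If $u_\ell=v_\ell$, round both down. By induction, $u_\ell\leq v_\ell$ are multiples of $2^\ell$. In the step from $\ell$ to $\ell+1$ each endpoint moves by at most $2^\ell$, and the interval loses at most two dyadic intervals of level $\ell$, which we call \emph{pieces}.

Let $\chi^g_t$ be the value of $\chi$ on the arc of $s^g_t$, and put $\Phi^g(t)=\sum_{0\leq t'<t}\chi^g_{t'}$. Let $F_{j,\ell}$ and $B_{j,\ell}$ count the pairs $(g,t)$ with $\chi^g_t=1$ and $\chi^g_t=-1$, respectively, for which $t$ lies in the level-$\ell$ version of the type-$g$ span of run $j$. By~\eqref{eq:count}, $F=\sum_jF_{j,0}$ and $B=\sum_jB_{j,0}$. Each span contributes $\Phi^g(v_\ell)-\Phi^g(u_\ell)$ to $F_{j,\ell}-B_{j,\ell}$. Sorting these terms by the switch to which the endpoint is attached, we write
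\[
F_{j,\ell}-B_{j,\ell}=A_{j,\ell}+C_{j+1,\ell},
\]
where $A_{j,\ell}$ has four terms and $C_{j+1,\ell}$ has two.

We claim that $A_{j,0}+C_{j,0}$ depends only on the row, the parity of $j$, and whether $j=0$. For even $j\neq0$ it equals $\psi(\tau_j)$, where
\[
\psi(t)=\chi^1_t-\Phi^2(t+\alpha_t)+\Phi^3(t+\beta_t)+\Phi^5(t)-\Phi^6(t).
\]
Since $p(\eps,t')=t$ exactly for $t'\in[t+\eps_t,t+1+\eps_{t+1})$, we have
\[
\psi(t)-\psi(t+1)=\chi^1_t-\chi^1_{t+1}+\sum_{p(\alpha,t')=t}\chi^2_{t'}-\sum_{p(\beta,t')=t}\chi^3_{t'}-\chi^5_t+\chi^6_t.
\]
This is the net outflow of the circulation $\chi$ at the node $U_t$, which is zero. For odd $j$ the same computation applies at $D_t$, with the types $1,2,3$ and $4,5,6$ exchanged and with $\gamma,\delta$ in place of $\alpha,\beta$. For $j=0$ the constant $\Phi^5(n)-\Phi^6(n)$ is added. This proves the claim. Put $G_{j,\ell}=(A_{j,0}+C_{j,0})-(A_{j,\ell}+C_{j,\ell})$. As $|\chi^g_t|\leq1$,
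\begin{equation}\label{eq:small}
G_{j,0}=0,\qquad|G_{j,\ell+1}|\leq12\cdot2^\ell,\qquad|C_{j,\ell}-C_{j,\ell+1}|\leq2\cdot2^\ell.
\end{equation}

\emph{Colours.} Let $2n\leq2^L<4n$. By Lemma~\ref{lem:lists} with $2W=\rho$, fix lists of colours for the dyadic subintervals of $[0,2^L)$. We identify the colours with the elements of the field $\mathbb F_\rho$.

For a schedule, call the maximal dyadic subintervals that contain at most $\rho$ of the times $\tau_0,\dots,\tau_{2K}$ its \emph{cells}. The cells partition $[0,2^L)$ and have length at least $\rho$. There are $O(\rho\log n)$ of them, because on each level fewer than $2\rho$ intervals contain more than $\rho$ of these times. If $\tau_j$ and $\tau_{j+1}$ lie in one cell, let $I_j$ be that cell. Otherwise let $I_j$ be the smallest dyadic interval containing both; then run $j$ is the only run that passes from its left half to its right half. So there are $O(\rho\log n)$ distinct intervals $I_j$, all of length at least $\rho$, and each belongs to at most $\rho$ consecutive runs.

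Split these intervals into $O(\log n)$ groups of size at most $\rho/2$, and colour each group injectively from the lists. Let $c_j$ be the colour of $I_j$. The colouring depends only on the column, and
\begin{equation}\label{eq:colours}
|\{j:c_j=c\}|=O(\rho\log n)\ \text{ for each }c,\qquad|\{j:c_{j-1}\neq c_j\}|=O(\rho\log n).
\end{equation}

\emph{Hashing.} Write $K=\rho K_1+K_0$ and $k=\rho k_1+k_0$ with digits in $[0,\rho)$. We also view the digits as elements of $\mathbb F_\rho$, with bitwise addition. For $0\leq\ell\leq m$, extend the usual linear hash function (see~\cite{CW}) to
\[
h_{c,\ell}(K)=\bigl(K_0+cK_1,\ K_1\bmod2^{\ell+1}\bigr)\in\mathbb F_\rho\times[0,2^{\ell+1}),
\]
and put $E_{j,\ell}=\one[h_{c_j,\ell}(K)=h_{c_j,\ell}(k)]$. Then $E_{j,0}\geq\dots\geq E_{j,m}=E$. If $E_{j,\ell}=1$ and $d\neq0$, then
\begin{equation}\label{eq:far}
K_1\neq k_1\quad\text{and}\quad K_1\equiv k_1\pmod{2^{\ell+1}},\qquad\text{and hence}\quad|d|>\rho2^\ell.
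\end{equation}
In that case $c_j$ is the unique solution $c$ of $K_0+cK_1=k_0+ck_1$.

\emph{Labels.} For $\ell<m$, the \emph{level-$\ell$ label} of switch $j$ records $\ell$, the parity of $j$, whether $j=0$, the colours $c_{j-1}$ and $c_j$, and the positions at levels $\ell$ and $\ell+1$ of the six attached endpoints. Over all columns there are only $\tO(n/2^\ell)$ such labels. To see this for even $j$, note that by weak monotonicity the vector
\[
\bigl(\lfloor t/2^\ell\rfloor,\ \lfloor(t+\alpha_t)/2^\ell\rfloor,\ \lfloor(t+\beta_t)/2^\ell\rfloor\bigr)
\]
is nondecreasing in $t$, so it takes $O(n/2^\ell)$ values on $[0,2n)$. Its value at $\tau_j$ leaves $O(1)$ possibilities for the rounded positions. The intervals $I_{j-1}$ and $I_j$ are dyadic, have length at least $2^\ell$, and contain $\tau_j$ (or $\tau_0+n$ in the case of $I_{-1}$). So there are $O(\log n)$ possibilities for each of them, and then $O(\log n)$ for each colour. Odd $j$ are treated in the same way. By the claim above, the row and the label determine $G_{j,\ell+1}$ and $C_{j,\ell}-C_{j,\ell+1}$.

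\emph{The main term.} Define
\begin{multline*}
T=\sum_j\sum_{\ell<m}\Bigl(E_{j,\ell}(B_{j,\ell}-B_{j,\ell+1})+(1-E_{j,\ell})(F_{j,\ell}-F_{j,\ell+1})\Bigr)\\
+\sum_j\bigl(EB_{j,m}+(1-E)F_{j,m}\bigr).
\end{multline*}
The double sum has one nonnegative contribution for each piece. A level-$\ell$ piece of run $j$, its type and the colour $c_j$ are determined by the label of switch $j$ or $j+1$ and the name of one attached endpoint. If we append $h_{c_j,\ell}(K)$, which has $2^{\ell+1}\rho$ possible values, then the contribution depends only on the row and this extended label. In the last sum we split the spans into dyadic intervals of length $\rho$. We label each by its position, its type and $K$, which gives $O(n\rho)$ labels. By~($*$), $\rk(T)=\tO(n\rho)$.

\emph{The error term.} Since $F-rE=EB+(1-E)F$,
\begin{align}
F-rE-T&=\sum_j\sum_{\ell<m}(E_{j,\ell}-E)(A_{j,\ell}-A_{j,\ell+1}+C_{j+1,\ell}-C_{j+1,\ell+1})\notag\\
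&=\sum_j\sum_{\ell<m}\Bigl((E_{j,\ell}-E)(G_{j,\ell+1}-G_{j,\ell})+(E_{j-1,\ell}-E_{j,\ell})(C_{j,\ell}-C_{j,\ell+1})\Bigr)\notag\\
&=\sum_j\sum_{\ell<m}(E_{j,\ell}-E_{j,\ell+1})G_{j,\ell+1}+\sum_j\sum_{\ell<m}(E_{j-1,\ell}-E_{j,\ell})(C_{j,\ell}-C_{j,\ell+1}).\label{eq:error}
\end{align}
The last step is summation by parts, using $G_{j,0}=0$ and $E_{j,m}=E$. We now bound the absolute value of each term by a \emph{majorant} that depends on the row only through $k$.

In the first sum of~\eqref{eq:error} we use the majorant $12\cdot2^\ell(E_{j,\ell}-E_{j,\ell+1})$, which is valid by~\eqref{eq:small}. The term and its majorant are determined by the row, the label of switch $j$, and $h_{c_j,\ell+1}(K)$. The majorant vanishes unless~\eqref{eq:far} holds and $c_j$ is the one colour determined by $k$ and $K$. By~\eqref{eq:colours}, these majorants add up to at most
\[
\sum_{\ell:\ \rho2^\ell<|d|}O(2^\ell\rho\log n)=O(|d|\log n).
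\]

In the second sum we keep only the $O(\rho\log n)$ indices $j$ with $c_{j-1}\neq c_j$. Appending both hash values to the label would be too expensive, so we pass from one to the other a bit at a time. For $i\in[0,m]$, let $h^{(i)}(K)$ consist of the first $i$ bits of $K_0+c_{j-1}K_1$, the last $m-i$ bits of $K_0+c_jK_1$, and $K_1\bmod2^{\ell+1}$. With $E^{(i)}=\one[h^{(i)}(K)=h^{(i)}(k)]$ we have
\[
E_{j-1,\ell}-E_{j,\ell}=\sum_{i=1}^m\bigl(E^{(i)}-E^{(i-1)}\bigr).
\]
We split the term accordingly, and give its $i$-th part the majorant $2\cdot2^\ell|E^{(i)}-E^{(i-1)}|$. The part and its majorant are determined by the row, the label of switch $j$, the index $i$, and the pair $(h^{(i-1)}(K),h^{(i)}(K))$. This pair has at most $2^{\ell+2}\rho$ possible values. If $K_1=k_1$, then all $E^{(i)}$ equal $\one[K_0=k_0]$. If $K_1\not\equiv k_1\pmod{2^{\ell+1}}$, then they all vanish. So the majorant is zero unless~\eqref{eq:far} holds, and these majorants add up to $O(|d|\log^2n)$.

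Let $\Gamma$ be the sum of all majorants. Then $\Gamma\leq\lambda_0|d|$ for some $\lambda_0=O(\log^2n)$. With $\lambda=\lambda_0+2$,
\[
M+\lambda r|d|=T+(F-rE-T+\Gamma)+(\lambda_0|d|-\Gamma)+\bigl(r(d-1+E)+(\lambda r-\lambda_0)|d|\bigr).
\]
In the second summand, each term plus its majorant is nonnegative and is determined by the row and one of $\tO(n\rho)$ extended labels, so~($*$) applies. The third summand is nonnegative and depends on the row only through $k$. The fourth is nonnegative, because $d-1+E\geq-2|d|$, and it depends on the column only through $K$. Adding the four bounds completes the proof.
\end{proof}

The last inequality in~\eqref{eq:normal} says that $w$ and $k$ cannot both be large, so the two factorizations complement each other.

\begin{proposition}\label{prop:main}
If the bounds are weakly monotone, then $\xc(P_I)\leq n^{4/3}(\log n)^{O(1)}$.
\end{proposition}
\begin{proof}
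We may assume that $n$ is large. Let $W=\lceil n^{1/3}\rceil$, and let $\rho$ be the smallest power of two with $\rho^2>2n^{2/3}+1$. By~\eqref{eq:normal}, every row has $w\leq W$ or $k<\rho^2$. Apply Lemma~\ref{lem:smallw} to the rows of the first kind and Lemma~\ref{lem:smallk} to the others, followed in each case by Lemma~\ref{lem:absorb}. This gives $\rk(M)=\tO(nW+n\rho)=\tO(n^{4/3})$. By Proposition~\ref{prop:hull}, adding the $6n$ rows~\eqref{eq:slacks} to $M$ yields the slack matrix of a complete description of $P_I$. The theorem of Yannakakis finishes the proof.
\end{proof}

\begin{example}
For the constant bounds $(1,1,\gamma,n-1)$, the sets of start-ups are the nonempty stable sets of the $\gamma$-th power of the $n$-cycle. Branching on the last switch or on the number of start-ups gives size $O(n\min\{\gamma,n/\gamma\})$ at best, which is of order $n^{3/2}$ for $\gamma\approx\sqrt n$. Adding the origin to a polytope increases $\xc$ by $O(1)$, so Proposition~\ref{prop:main} shows that the stable set polytopes of all these graphs have extended formulations of size $\tO(n^{4/3})$.
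\end{example}

\section{Open problems}\label{sec:open}

Propositions~\ref{prop:network} and~\ref{prop:lower} determine the worst-case exponent for arbitrary bounds. For weakly monotone bounds we know only that it lies between $1$ and $4/3$.

\begin{problem}
Determine the worst-case exponent of $\xc(P_I)$ for weakly monotone bounds.
\end{problem}

The formulation in Proposition~\ref{prop:main} comes from a matrix factorization with randomly chosen ingredients, and its equations need not be sparse.

\begin{problem}
For weakly monotone bounds, find an explicit tight formulation with $\tO(n^{4/3})$ nonzero coefficients.
\end{problem}

Finally, we have seen that the integer hull of $Q$ can have exponentially many facets, but we have not described them. So Problem~1 of~\cite{KLW} remains open.

\begin{thebibliography}{99}
\bibitem{Apo} D.~Apon, On lower bound methods for tree-like cutting plane proofs, arXiv:1301.0862 (2013).
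\bibitem{BOR} J.~J.~Bartholdi III, J.~B.~Orlin and H.~D.~Ratliff, Cyclic scheduling via integer programs with circular ones, \emph{Oper. Res.} 28 (1980), 1074--1085.
\bibitem{BNTT} S.~Bianchi, G.~Nasini, P.~Tolomei and L.~M.~Torres, On dominating set polyhedra of circular interval graphs, arXiv:1712.07057 (2017).
\bibitem{CW} J.~L.~Carter and M.~N.~Wegman, Universal classes of hash functions, \emph{J. Comput. System Sci.} 18 (1979), 143--154.
\bibitem{EOSV} F.~Eisenbrand, G.~Oriolo, G.~Stauffer and P.~Ventura, The stable set polytope of quasi-line graphs, \emph{Combinatorica} 28 (2008), 45--67.
\bibitem{ER} P.~Erd\H os and R.~Rado, Intersection theorems for systems of sets, \emph{J. London Math. Soc.} 35 (1960), 85--90.
\bibitem{FFGT} Y.~Faenza, S.~Fiorini, R.~Grappe and H.~R.~Tiwary, Extended formulations, nonnegative factorizations, and randomized communication protocols, \emph{Math. Program.} 153 (2015), 75--94; arXiv:1105.4127.
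\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R.~Tiwary and R.~de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, \emph{J. ACM} 62 (2015), Article 17.
\bibitem{Gij} D.~Gijswijt, Integer decomposition for polyhedra defined by nearly totally unimodular matrices, \emph{SIAM J. Discrete Math.} 19 (2005), 798--806.
\bibitem{Jer} R.~G.~Jeroslow, On defining sets of vertices of the hypercube by linear inequalities, \emph{Discrete Math.} 11 (1975), 119--124.
\bibitem{KLW} T.~Kalinowski, T.~Lid\'en and H.~Waterer, Tight MIP formulations for bounded length cyclic sequences, arXiv:1809.01773 (2018).
\bibitem{KN} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}, Cambridge University Press, 1997.
\bibitem{LLM} J.~Lee, J.~Leung and F.~Margot, Min-up/min-down polytopes, \emph{Discrete Optim.} 1 (2004), 77--85.
\bibitem{LRS} J.~R.~Lee, P.~Raghavendra and D.~Steurer, Lower bounds on the size of semidefinite programming relaxations, \emph{Proc. STOC 2015}, 567--576.
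\bibitem{LVW} A.~Lincoln, V.~Vassilevska Williams and R.~Williams, Tight hardness for shortest cycles and paths in sparse graphs, \emph{Proc. SODA 2018}, 1236--1252.
\bibitem{MM} A.~R.~Mahjoub and J.~Mailfert, On the independent dominating set polytope, \emph{European J. Combin.} 27 (2006), 601--616.
\bibitem{New} I.~Newman, Private vs.\ common random bits in communication complexity, \emph{Inform. Process. Lett.} 39 (1991), 67--71.
\bibitem{Nis} N.~Nisan, The communication complexity of threshold gates, in \emph{Combinatorics, Paul Erd\H os is Eighty}, Vol.~1, J\'anos Bolyai Math. Soc., 1993, 301--315.
\bibitem{Pin} M.~S.~Pinsker, On the complexity of a concentrator, \emph{Proc. 7th International Teletraffic Congress}, 1973.
\bibitem{PW} Y.~Pochet and L.~A.~Wolsey, \emph{Production Planning by Mixed Integer Programming}, Springer, 2006.
\bibitem{QW} M.~Queyranne and L.~A.~Wolsey, Tight MIP formulations for bounded up/down times and interval-dependent start-ups, \emph{Math. Program.} 164 (2017), 129--155.
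\bibitem{Raz} A.~A.~Razborov, Lower bounds on the monotone complexity of some Boolean functions, \emph{Soviet Math. Dokl.} 31 (1985), 354--357.
\bibitem{Yan} M.~Yannakakis, Expressing combinatorial optimization problems by linear programs, \emph{J. Comput. System Sci.} 43 (1991), 441--466.
\end{thebibliography}

\end{document}
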